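# Eigenvalue Bounds for the Minimax Risk in Predictive Density Estimation with Parametric Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kubokawa, Marchand, Strawderman and Turcotte (2013) gave sufficient conditions for a constraint $\theta\in P$ to leave the minimax Kullback-Leibler prediction risk of an invariant model unchanged. We bound the reduction of this risk from both sides, for every constraint $P$ and at fixed sample sizes, assuming that the unconstrained risk is finite. In location or scale families of any dimension, under a moment condition slightly stronger than finite variance, the reduction lies between $(2-\varepsilon)\lambda(P^{r})$ and $(2+\varepsilon)\lambda(P^{-r})$. Here $\lambda$ is a principal Dirichlet eigenvalue, and $P^{\pm r}$ is $P$ enlarged or shrunk by a distance $r$ that depends only on $\varepsilon$ and the model. For location-scale and triangular groups, with a third moment on the group and with past and future samples from the same populations, the upper bound is the same and the lower bound holds with an additive error $o(r^{-2})$. The model densities need not be smooth. We also prove the two non-minimaxity conjectures of those authors for location-scale families. For random samples from a bounded density with a third logarithmic moment, we find the exact asymptotic reduction under both constraints.

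*AMS 2020 subject classifications:* 62C20, 62F15, 62F30, 35P15.

*Key words and phrases:* Dirichlet eigenvalue, invariance, Kullback-Leibler loss, location-scale family, minimax risk, predictive density, restricted parameter space.

## 1 Introduction

### 1.1 Preamble

Let $X$ and $Y$ be independent, with laws indexed by an element $\theta$ of a group $G$ that acts on both. An estimator $\hat q(\cdot|X)$ of the law $q_\theta$ of $Y$ has risk
$$R_{KL}(\theta,\hat q)=E_\theta\,\mathrm{KL}\big(q_\theta\,\|\,\hat q(\cdot|X)\big).$$
The best equivariant estimator $\hat q^{BI}$ has constant risk $R_0$. For a nonempty set $P\subset G$, define the *gain* from the constraint $\theta\in P$ by
$$\Delta(P)=R_0-\inf_{\hat q}\sup_{\theta\in P}R_{KL}(\theta,\hat q).\tag{1.1}$$
Thus $\hat q^{BI}$ is minimax on $P$ exactly when $\Delta(P)=0$. Theorem 2.1 of Kubokawa, Marchand, Strawderman and Turcotte (2013), cited below as KMST, gives sufficient conditions for this. It leaves two questions open.

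**(A)** How large is $\Delta(P)$ for an arbitrary constraint $P$?

**(B)** In a location-scale family, is the gain positive under $\{a_1<\mu<a_2,\ \sigma>b_0\}$ with $b_0>0$, and under $\{a_1<\mu/\sigma<a_2\}$, as conjectured in Section 4.2 of KMST? If so, how large is it?

### 1.2 Outline of Paper

Section 2 addresses (A). Theorem 2.1 compares $\Delta(P)$, uniformly in $P$, with twice a Dirichlet eigenvalue on the group. The model enters the eigenvalue only through one matrix, the expected decrease in posterior covariance caused by observing $Y$. The class of groups includes all those in the applications of KMST. Unlike their theorem, ours needs a moment condition. For non-commutative groups it also assumes that each population sampled in $X$ is sampled again in $Y$.

Section 3 applies the theorem to convex and perforated constraints in location and scale families. Section 4 proves both conjectures in (B) for arbitrary densities with $R_0<\infty$. For random samples from a bounded density with a third logarithmic moment, it shows that both gains are asymptotic to the same explicit multiple of $(\log m)^{-2}$, where $m$ is the standardized half-width of the constraint.

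### 1.3 Brief review of previous findings

Liang and Barron (2004) established the minimaxity of $\hat q^{BI}$ without constraints. Marchand and Strawderman (2012) showed, for general invariant problems, that the minimax risk is unchanged when translates of subsets of $P$ increase to the whole parameter space. Like the theorem of KMST, this concerns only the case $\Delta(P)=0$. KMST also proved non-minimaxity on compact intervals in location families with a log-concave target density.

Dirichlet eigenvalues were introduced into constrained point estimation by Levit (1980), Berkhin and Levit (1980) and Bickel (1981) for normal means. Johnstone and MacGibbon (1992) treated Poisson means. These works concern dilations of a fixed domain, and the use of a squared eigenfunction as a prior is taken from them. For normal models with known variances, Brown, George and Xu (2008) express predictive risk differences through quadratic ones. Our expansion for dilated domains in that model is therefore to be expected.

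Aslan (2006) studies minimax prediction in large samples, and Xu and Liang (2010) study Gaussian ellipsoids of growing dimension. Dirichlet forms are used for admissibility by Eaton (1992), and for admissibility of predictive densities in infinitely divisible location models by Takanashi and McAlinn (2026). We know of no published bounds on (1.1) with the sharp constant that are uniform over all constraints.

## 2 General bounds on the minimax risk

### 2.1 Conditions and main result

**(B1)** $G=N\rtimes A$, where $N$ is a simply connected nilpotent Lie group, possibly trivial, and $A=\{a(s):s\in\mathbb R^k\}\cong\mathbb R^k$ with $k\ge1$. For some $s_0$, every eigenvalue of $\mathrm{Ad}\,a(-s_0)$ on the Lie algebra of $N$ has modulus less than one.

Location groups and scale groups have trivial $N$. Other examples are the location-scale groups $\mathbb R^p\rtimes\mathbb R^+$, their products, and the lower triangular matrices with positive diagonal, with or without translations.

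Write $\chi(na(s))=s$. Let $\nu=dn\,ds$ be the right Haar measure, $\gamma$ a left Haar measure, and $\|\cdot\|$ the norm of $L^2(\nu)$. The operators $\tau_zu(t)=u(tz)$ are unitary, and $\tau_y\tau_z=\tau_{yz}$.

Fix any basis of the Lie algebra of $N$. Let $\nabla_Nu$ and $\nabla_Au$ be the derivatives of $u$ along the left invariant vector fields given by this basis and by the coordinates of $A$. Let $d$ be the Riemannian distance for which these fields are orthonormal, and let $|z|$ be the distance from $z$ to the identity. Then $|z^{-1}|=|z|$, $|\chi(z)|\le|z|$ and $|a(s)|=|s|$.

**(B2)** $X=\theta X_0$ and $Y=\theta Y_0$, where $X_0,Y_0$ are independent and $G$ acts measurably on their standard Borel sample spaces. There is a $G$-valued statistic $T=T(X)$ with $T(gx)=gT(x)$ on an invariant set of full probability. Put
$$Z=\theta^{-1}T,\qquad U=T^{-1}X,\qquad S=T^{-1}Y.$$
The law of $Z$ given $U$ has a $\nu$-density, and $R_0<\infty$.

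Apart from the finiteness of $R_0$, this is the invariance structure supplied by (A1)–(A4) of KMST. The law of $(Z,U,S)$ is free of $\theta$. The estimator $\hat q^{BI}$ predicts $S$ by its conditional law $Q(\cdot|U)$. Hence $R_0=I(Z;S|U)$, where $I$ denotes mutual information. For a prior $\pi$, with $\theta\sim\pi$ independent of $(Z,U,S)$, set
$$D(\pi)=I(T;S|U)=I(\theta Z;S|U).$$

The following is a conditional form of the redundancy-capacity theorem; compare Haussler (1997) and Komaki (2011).

**Proposition 2.1** *Assume (B1) and (B2). Then $\Delta(P)\le D(\pi)$ for every prior supported in $P$, and $\Delta(P)$ is the infimum of $D(\pi)$ over finitely supported priors on $P$.*

**Proof.** The Bayes risk of $\pi$ is $I(\theta;S|T,U)$. By the chain rule it equals $R_0-D(\pi)$, which gives the first claim.

Put $\bar{\mathbb P}=\nu\otimes\mathrm{law}(U,S)$. Since $R_0<\infty$ and $Z$ has a conditional density, $\bar{\mathbb P}$ dominates the law $\mathbb P_\theta$ of $(T,U,S)$ for every $\theta$. Consider estimators $\varphi(t,u,s)^2Q(ds|u)$ with $\varphi\ge0$ and $\int\varphi^2dQ\le1$. Any missing mass can be restored without raising the risk. These $\varphi$ form a closed bounded convex subset of $L^2(w(t)\bar{\mathbb P})$, where $w$ is a positive probability density on $G$. This set is weakly compact.

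If $q_\theta$ now denotes the true conditional density of $S$ relative to $Q$, the risk is $E_\theta\log(q_\theta/\varphi^2)$. It is convex in $\varphi$. Since $E_\theta(\varphi^2/q_\theta)\le1$, the negative parts of the integrands are uniformly integrable. By Fatou's lemma the risk is lower semicontinuous, hence also weakly so.

For a finite subset of $P$, apply the separating hyperplane theorem to the finite risk vectors. It gives a prior whose Bayes risk equals the minimax risk on that subset. Infinite risks are removed by mixing with $\varphi=1$, at arbitrarily small cost. Therefore, for each $\varepsilon>0$, the weakly closed sets
$$\{\varphi:R_{KL}(\theta,\varphi)\le R_0-\inf D+\varepsilon\},\qquad\theta\in P,$$
have the finite intersection property, and so have a common point. ∎

Let $\ell(x)=\log(e+x)$ if $N$ is trivial, and $\ell(x)=1+x$ otherwise.

**(B3)** $E\{|Z|^2\ell(|Z|)\}<\infty$.

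**(B4)** At least one of the following holds.

(i) $N$ is trivial, and $Y$ also admits a $G$-valued equivariant statistic.

(ii) $X=(X_1,\dots,X_{n_1})$ and $Y=(Y_1,\dots,Y_{n_2})$ have independent components, and for each $i$ there is a $j$ such that $X_i$ and $Y_j$ have the same law under every $\theta$.

For the rest of Section 2 we replace $T$ by $Ta(-E[\chi(Z)|U])$, keeping $U$ and $S$. This preserves $D$ and (B3), and makes $E[\chi(Z)|U]=0$. Define
$$M=E[\chi(Z)|U,S],\qquad\Sigma=E[MM^\top].$$
By right invariance, $(T,Z,U,S)$ has the product measure $\nu\otimes\mathrm{law}(Z,U,S)$ under $\nu(d\theta)\mathbb P_\theta$. In particular $\bar{\mathbb P}=\int\mathbb P_\theta\,\nu(d\theta)$. With posteriors taken under $\nu$, it also follows that $\chi(T)-M$ is the mean of $\chi(\theta)$ given $(X,Y)$, and that
$$\Sigma=E\,\mathrm{Cov}\{\chi(\theta)|X\}-E\,\mathrm{Cov}\{\chi(\theta)|X,Y\}.\tag{2.1}$$

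Under (B4)(ii), let $X^{(i)}$ be $X$ with $X_i$ replaced by the corresponding $Y_j$. Exchanging $X_i$ and $Y_j$ preserves every $\mathbb P_\theta$. We will use the inequality of Efron and Stein (1981), in the form due to Steele (1986):
$$\mathrm{Var}_\theta\,\varphi(X)\le\tfrac12\sum_iE_\theta\{\varphi(X)-\varphi(X^{(i)})\}^2.\tag{2.2}$$

**Lemma 2.1** *Under (B1)–(B4), $\Sigma$ is positive definite.*

**Proof.** Suppose that $x^\top M=0$ almost surely, with $x\ne0$. We show that $x^\top\chi(Z)$ is constant, which is impossible because $Z$ has a density.

In case (i), write $G=\mathbb R^k$ and let $W$ be the equivariant statistic evaluated at $Y_0$. Since $Z-W$ is a function of $(U,S)$,
$$E[x^\top Ze^{is^\top Z}]\,E[e^{-is^\top W}]=0\quad\text{for all }s.$$
The first factor thus vanishes near $s=0$. Differentiating there gives $E(x^\top Z)^2=0$.

In case (ii), the posterior mean $\chi(T)-M$ is $\bar{\mathbb P}$-almost everywhere invariant under the exchanges. Hence so is $x^\top\chi(T)$. Now apply (2.2). ∎

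For open $\Omega\subset G$, define
$$\mathcal E(u)=\int\big(\nabla_Au^\top\Sigma\,\nabla_Au+|\nabla_Nu|^2\big)d\nu,\qquad\lambda(\Omega)=\inf\mathcal E(u).$$
The infimum is over Lipschitz functions $u$ with compact support in $\Omega$ and $\|u\|=1$, and $\lambda(\emptyset)=\infty$. Both $\lambda$ and $\Delta$ are invariant under left translation, and are nonincreasing as the set grows. Put
$$P^r=\{\theta:d(\theta,P)<r\},\qquad P^{-r}=\{\theta:d(\theta,G\setminus P)>r\}.$$

**Theorem 2.1** *Assume (B1)–(B4). For every $\varepsilon\in(0,1)$ there is $r_\varepsilon<\infty$ such that the following hold for all $r\ge r_\varepsilon$ and all nonempty $P\subset G$.*

*(a) $\Delta(P)\le(2+\varepsilon)\lambda(P^{-r})$.*

*(b) If $N$ is trivial, then $\Delta(P)\ge(2-\varepsilon)\lambda(P^r)$.*

*(c) For any $N$, $\Delta(P)\ge2\lambda(P^r)-\varepsilon/r^2$.*

**Remark 2.1** Part (a) uses (B4) only through Lemma 2.1. Its proof remains valid without (B4) if $\mathcal E$ is defined with any positive definite matrix that dominates $\Sigma$. If $P$ contains arbitrarily large balls, then $\lambda(P^{-r})=0$ by Lemma 2.2 below, so $\hat q^{BI}$ is minimax. Condition (A6) of KMST, with open sets $P_k^*$ increasing to $G$ as in their applications, provides such balls. Under (B1)–(B3), their conclusion is thus the zero-eigenvalue case of (a).

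The proof occupies Sections 2.2–2.5. The letters $C$ and $c$ denote positive constants that may change from line to line. All constants and error terms are uniform in $P$, in the prior, and in the function $u$.

### 2.2 Smoothing on the group

Integration along a geodesic, together with Lemma 2.1, gives
$$\|\tau_zu-u\|\le C|z|\,\mathcal E(u)^{1/2}.\tag{2.3}$$

Write $n^{(L)}=a(-L)na(L)$, and let $|n|_N\ge|n|$ be the distance to the identity within $N$. There is $\delta_0>0$ such that, for large $\rho$ and $|L-\rho s_0|\le2\delta_0\rho$,
$$\|\mathrm{Ad}\,a(-L)\|_{\mathrm{Lie}(N)}\le e^{-c\rho},\qquad|n^{(L)}|_N\le e^{-c\rho}\quad\text{whenever }|na(s)|\le\delta_0\rho.\tag{2.4}$$
Indeed, by (B1) the first norm is at most $Ce^{-c\rho+C\delta_0\rho}$. Also, the $N$-component of a path of length $l$ from the identity has length at most $le^{Cl}$ in $N$. So it suffices to take $\delta_0$ small.

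Let $h$ be a probability density on $\mathbb R^k$ supported in the ball of radius $\delta_0$. Let $\omega$ be a probability density on $N$ supported in its unit ball. Take both to be fourth powers of smooth functions. Put
$$h_\rho(L)=\rho^{-k}h(L/\rho-s_0),\qquad\xi=-\nabla\log h_\rho,$$
so that $\int|\xi|^4h_\rho\le C\rho^{-4}$. Draw $L_1,L_2\sim h_\rho$ and $n\sim\omega$, independently of each other and of everything else, and set
$$g=a(L_1)\,n\,a(-L_2).\tag{2.5}$$
Then $|g|\le C\rho$. Similar uses of contraction are familiar from the construction of Følner sets in solvable groups; see Tessera (2011).

For a finitely supported prior, $\vartheta=\theta g$ has a smooth compactly supported density $f$, so $\sqrt f$ is Lipschitz. Define
$$\alpha(\vartheta)=E[\xi(L_1)|\vartheta],\qquad\beta(\vartheta)=-E[\xi(L_2)|\vartheta].$$
Both have fourth moment at most $C\rho^{-4}$.

**Lemma 2.2** *As $\rho\to\infty$, $4\mathcal E(\sqrt f)=E[\beta^\top\Sigma\beta]+O(e^{-c\rho})$. Moreover, there is $C_0$ such that every ball $B$ of large radius $r$ has $\lambda(B)\le C_0/r^2$.*

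**Proof.** Right multiplication of $g$ by $a(s)$ replaces $L_2$ by $L_2-s$. Integration by parts therefore gives $-\nabla_Af/f=\beta$. Right multiplication by $n_0\in N$ replaces $n$ by $nn_0^{(L_2)}$. Hence each component of $\nabla_Nf/f$ is a conditional expectation of a logarithmic derivative of $\omega$ along a vector of length at most $e^{-c\rho}$. This proves the first claim. For the second, take a point prior at the centre of $B$, and let $\rho$ be a small multiple of $r$. ∎

### 2.3 The upper bound

Let $\Phi(x)=(1+x)\log(1+x)-x$ and $\Psi(y)=|y|\log(1+|y|)$. The function $\Psi$ is convex, and satisfies $\Psi(y)\le y^2$ and $\Psi(y_1+y_2+y_3)\le3\sum\Psi(y_i)$. For each $\epsilon>0$ and all $x+y\ge-1$,
$$\Phi(x+y)\le(\tfrac12+\epsilon)x^2+C_\epsilon\{x^2\min(1,|x|)+\Psi(y)\}.\tag{2.6}$$
To check this, note that $\Phi(s)\le\frac12s^2\{1+\min(1,|s|)\}$ and $\Phi\le2\Psi$. The first bound settles the case $|y|\le1$, where $y^2\le2\Psi(y)$, and the case $1<|y|\le|x|$. The second settles the remaining case.

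**Proof of Theorem 2.1(a).** Let $u\ge0$ be Lipschitz and compactly supported, with $\|u\|=1$. Write $\mathcal E=\mathcal E(u)$. Limits are taken as $\rho\to\infty$.

*Step 1: the prior.* Put $v=\int\tau_{a(L)}u\,h_\rho(L)dL$. By Jensen's inequality and (2.4), $\mathcal E(v)\le\mathcal E$. Shifting $h_\rho$ gives
$$\|\tau_{a(s)}\nabla_Av-\nabla_Av\|\le C|s|\mathcal E^{1/2}/\rho.$$
The identity $\tau_n\tau_{a(L)}=\tau_{a(L)}\tau_{n^{(L)}}$, with (2.3) and (2.4), gives $\|\tau_nv-v\|=o(\mathcal E^{1/2})$ for bounded $n$. Consequently
$$\|\tau_zv-v-\chi(z)^\top\nabla_Av\|=o(\mathcal E^{1/2})$$
uniformly for bounded $z$.

Let $w(t)$ be the $\gamma$-average of $v(ty)$ over $|y|<1$. Write
$$d_z=\tau_zw-w=\chi(z)^\top\nabla_Av+e_z.$$
Then
$$\|d_z\|+\|e_z\|\le C(1+|z|)\mathcal E^{1/2},\qquad\|e_z\|=o(\mathcal E^{1/2})\ \text{ for fixed }z.\tag{2.7}$$
Our prior is $\pi=w^2\nu/\|w\|^2$. Its support lies within distance $C\rho$ of that of $u$, and $\|w-u\|\le C\rho\mathcal E^{1/2}$.

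*Step 2: two pointwise bounds.* For fixed $\delta>0$, let $B=\{|\nabla_Av|>\delta w\}$. Use $\tau_zw\ge0$ for the $2k$ points $z=a(s)$ with $s$ on a coordinate axis and $|s|=2\sqrt k/\delta$. This gives $|\nabla_Av|\le\delta\max_z|e_z|$ on $B$. Hence
$$\int_B|\nabla_Av|^2d\nu=o(\mathcal E).\tag{2.8}$$

The volume of balls grows at most exponentially, and polynomially if $N$ is trivial. So we may choose $C_1$ with $\int|y|^2e^{-C_1\ell(|y|)}\gamma(dy)<\infty$. Put
$$H(t)^2=\int|v(ty)-v(t)|^2e^{-C_1\ell(|y|)}\gamma(dy)>0.$$
By (2.3), $\|H\|^2\le C\mathcal E$. Jensen's inequality gives
$$|w(tz)-v(t)|^2\le C\int_{|y|\le|z|+1}|v(ty)-v(t)|^2\gamma(dy),$$
and therefore
$$d_z^2\le e^{C\ell(|z|)}H^2.\tag{2.9}$$

*Step 3: the information.* Fix $\eta>0$ and put $f_0=w^2+\eta^2H^2$. The density of $T$ given $(U,S)$ is $F/\|w\|^2$, where $F=E[(\tau_{Z^{-1}}w)^2|U,S]$. We have $D(\pi)\le I(T;(U,S))$, and the mean of $F$ minimizes $E\{f_0\Phi(F/f_0-1)\}$ over nonrandom $f_0$. Thus
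$$\|w\|^2D(\pi)\le E\int f_0\,\Phi(F/f_0-1)\,d\nu.$$
With $z=Z^{-1}$, write $F/f_0-1=x+y$, where
$$x=-\frac{2wM^\top\nabla_Av}{f_0},\qquad y=\frac{E[2we_z+d_z^2-\eta^2H^2\,|\,U,S]}{f_0}.$$
We bound the three terms arising from (2.6). First, $E\int f_0x^2d\nu\le4\mathcal E$. Second,
$$f_0x^2\min(1,|x|)\le4|M|^2|\nabla_Av|^2\{1_B+\min(1,2\delta|M|)\}.$$
By (2.8), and since $\delta$ is arbitrary, this term contributes $o(\mathcal E)$. Third, by Jensen's inequality,
$$E\int f_0\Psi(y)d\nu\le12E\|e_z\|^2+3\eta^2\|H\|^2+3E\int d_z^2\log(1+d_z^2/f_0)\,d\nu.\tag{2.10}$$
The first term on the right is $o(\mathcal E)$ by (2.7) and dominated convergence.

For the last term, (2.9) bounds the logarithm by $C_\eta\ell(|z|)$. The integral is therefore at most $C_\eta(1+|z|)^2\ell(|z|)\mathcal E$, which is integrable by (B3). Now fix $z$. The sets $B$ and $\{|e_z|>|\chi(z)^\top\nabla_Av|\}$ contribute $o(\mathcal E)$, by (2.7) and (2.8). Off these sets $|d_z|\le2\delta|z|w$, so the logarithm is at most $4\delta^2|z|^2$. Since $\delta$ is arbitrary, the integral is $o(\mathcal E)$ for each $z$. By dominated convergence, so is its expectation. Altogether,
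$$\|w\|^2D(\pi)\le\{2+4\epsilon+C_\epsilon\eta^2+o(1)\}\,\mathcal E.$$

*Step 4: conclusion.* Choose $\epsilon$, then $\eta$, then $\rho$, and recall that $\|w\|\ge1-C\rho\mathcal E^{1/2}$. By Proposition 2.1 there are $\lambda_0,r_0>0$ such that $\Delta(\Omega^{r_0})\le(2+\varepsilon)\lambda(\Omega)$ whenever $\lambda(\Omega)<\lambda_0$. By Lemma 2.2 there is $r_1$ such that $\lambda(\Omega^{r_1})<\lambda_0$ for every nonempty open $\Omega$. Hence
$$\Delta(\Omega^{r_0+r_1})\le(2+\varepsilon)\lambda(\Omega^{r_1})\le(2+\varepsilon)\lambda(\Omega).$$
Take $\Omega=P^{-r}$ with $r\ge r_0+r_1$, and note that $\Omega^r\subset P$. ∎

### 2.4 The lower bound for commutative groups

Both lower bounds start from one inequality. Let $\tilde M$ be a bounded function of $(U,S)$ with $E[\tilde M|U]=0$. By truncating and recentring $M$, we can take $\tilde M$ arbitrarily close to $M$ in mean square. Put $\Gamma=E[\tilde M\tilde M^\top|U]$. For any independent random element $g$ of $G$ and any bounded $b:G\to\mathbb R^k$,
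$$D(\pi)\ge E[\tilde M^\top b(Tg)]-\tfrac12e^{\sup|\tilde M|\sup|b|}\,E[b(Tg)^\top\Gamma\,b(Tg)].\tag{2.11}$$
Indeed, $D(\pi)\ge I(Tg;S|U)$. Apply the variational inequality $\mathrm{KL}(\mathbb P\|\mathbb Q)\ge E_{\mathbb P}j-E_{\mathbb Q}(e^j-1)$ to $j=\tilde M^\top b(Tg)$. Here $\mathbb Q$ makes $Tg$ and $S$ independent given $U$, so $E_{\mathbb Q}j=0$.

**Proof of Theorem 2.1(b).** Write $G=\mathbb R^k$ additively. In this proof we smooth with a band-limited kernel instead of (2.5).

*Step 1: the kernel.* Let $q=2k+2$ and $\mathrm{sinc}(x)=\sin(x)/x$. Let $K$ be the probability density proportional to
$$\prod_{i=1}^k\{\mathrm{sinc}(t_i)^q+\mathrm{sinc}(t_i+\pi/2)^q\}.$$
It is bounded above and below by positive multiples of $\prod(1+|t_i|)^{-q}$. It satisfies $|\nabla K|\le CK$, and its Fourier transform has compact support.

Put $K_\rho=\rho^{-k}K(\cdot/\rho)$. For finitely supported $\pi$, let $f=\pi*K_\rho$, $u=\sqrt f$ and $\mathcal E=\mathcal E(u)$. Then
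$$|\nabla u|\le Cu/\rho,\qquad u(t-y)\le C(1+|y|/\rho)^{kq/2}u(t).$$
Let $V$ be a Schwartz function whose Fourier transform equals one on the support of that of $K$, and scale it in the same way. Then $\partial_i\partial_jf=\partial_if*\partial_jV_\rho$. The preceding bound on $u(t-y)$ and Young's inequality give $\|\nabla^2f/u\|\le C\mathcal E^{1/2}/\rho$. Since $\nabla^2u=\nabla^2f/(2u)-\nabla u\nabla u^\top/u$, also $\|\nabla^2u\|\le C\mathcal E^{1/2}/\rho$. Thus $d_z=u(\cdot-z)-u$ satisfies
$$\|d_z\|\le C|z|\mathcal E^{1/2},\qquad\|d_z+z^\top\nabla u\|\le C|z|^2\mathcal E^{1/2}/\rho.$$

*Step 2: the information.* Use (2.11) with $g\sim K_\rho$ and $b=-2\nabla u/u$, so that $|b|\le C/\rho$. Given $(Z,U,S)$, the density of $T+g$ is $u^2+2ud_Z+d_Z^2$. Hence, for fixed $\tilde M$,
$$D(\pi)\ge\int\nabla u^\top\{4E[\tilde MM^\top]-2E[\tilde M\tilde M^\top]\}\nabla u\,dt-O(\mathcal E/\rho).$$
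Take $\tilde M$ close to $M$, and then fix $\rho$ so large that
$$D(\pi)\ge(2-\varepsilon/2)\,\mathcal E\quad\text{for all finitely supported }\pi.\tag{2.12}$$

*Step 3: localization.* For $\Lambda\ge1$ we have $K_\rho*K_{\Lambda\rho}\ge cK_{\Lambda\rho}$. If $|t|\ge r_1:=\sqrt k\Lambda\rho$, we also have $K_{\Lambda\rho}(t)\ge c\Lambda^{q-k}K_\rho(t)$. Neither constant depends on $\Lambda$. So we can fix $\Lambda$ such that $f*K_{\Lambda\rho}\ge4f$ outside $O=(\mathrm{supp}\,\pi)^{r_1}$. There, by Minkowski's inequality,
$$u\le\sqrt{f*K_{\Lambda\rho}}-u\le\Big(\int d_z^2K_{\Lambda\rho}(z)dz\Big)^{1/2}.$$
Since $K$ has finite variance, $\int_{O^c}u^2\le C_\varepsilon\mathcal E$.

For $r\ge4r_1$, choose a $(4/r)$-Lipschitz function $\phi$ with values in $[0,1]$, equal to one on $O$ and to zero outside $(\mathrm{supp}\,\pi)^{r/2}$. If $\pi$ is supported in $P$, the function $\phi u$ gives
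$$(1-C_\varepsilon\mathcal E)\,\lambda(P^r)\le(1+C_\varepsilon/r)^2\,\mathcal E.\tag{2.13}$$

If $\Delta(P)\ge2C_0/r^2$, then (b) follows from Lemma 2.2. Otherwise, let $D(\pi)$ tend to $\Delta(P)$ through values below $2C_0/r^2$. By (2.12), $\mathcal E\le2C_0/r^2$. For large $r$, (2.12) and (2.13) now give (b). ∎

### 2.5 The lower bound in general

We return to the random element (2.5). Lemma 2.2 expresses the energy of the smoothed prior through $\beta$, whereas the information controls $\alpha$. On a non-commutative group these differ, and the main task is to compare them. All priors in this subsection are finitely supported.

Let $p_\rho$ be the joint density of $(L_1,n,L_2)$. For $z=n_0a(s)$, the element $zg$ again has the form (2.5), with $p_\rho$ replaced by
$$p_\rho^z=h_\rho(L_1-s)\,\omega\big((n_0^{(L_1)})^{-1}n\big)\,h_\rho(L_2).\tag{2.14}$$
In the $L^1$ norm,
$$\|p_\rho^z-p_\rho-\chi(z)^\top\xi(L_1)p_\rho\|_1\le C(1+|z|^2)/\rho^2.\tag{2.15}$$
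For $|z|\le\delta_0\rho$ this follows from Taylor's formula and (2.4). For larger $|z|$ it follows from the triangle inequality.

**Lemma 2.3** *Uniformly in $\pi$, $D(\pi)\ge\frac12E[\alpha^\top\Sigma\alpha]-o(\rho^{-2})$.*

**Proof.** Fix $\Lambda$ and $\tilde M$. Use (2.11) with $b=\alpha1\{|\alpha|\le\Lambda/\rho\}$, and apply (2.15) with $z=Z$. Since $(Z,U,S)$ is independent of $(\theta,L_1,n,L_2)$, we obtain
$$D(\pi)\ge E\big[b(\vartheta)^\top\{E[\tilde MM^\top]-\tfrac12E[\tilde M\tilde M^\top]\}b(\vartheta)\big]-O(\rho^{-3}).$$
The fourth moment bound gives $E|\alpha-b|^2\le C/(\Lambda\rho)^2$. It remains to take $\Lambda$ large and $\tilde M$ close to $M$. ∎

Let $\tilde Z$ be a copy of $Z$, conditionally independent given $U$, and put $Z_0=Z\tilde Z^{-1}$. This is the increment of the Markov chain that Eaton (1992) associates with the prior $\nu$.

**Lemma 2.4** *Assume (B4)(ii), and let $u\ge0$ be such that $u^2$ is the density of $\theta Z_0$. Then $\|\tau_zu-u\|\le C(1+|z|)D(\pi)^{1/2}$ for all $z$.*

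**Proof.** Let $F_2$ be the $\bar{\mathbb P}$-density of the marginal law of $(X,Y)$ under $\pi$. Let $F_1(X)=F_1(T,U)$ be the conditional $\nu$-density of $T$ given $U$. Then
$$D(\pi)=\int F_2\log(F_2/F_1)\,d\bar{\mathbb P}\ge\int(\sqrt{F_2}-\sqrt{F_1})^2d\bar{\mathbb P}.$$
The exchanges preserve both $\bar{\mathbb P}$ and $F_2$. Hence
$$\int\{F_1(X)^{1/2}-F_1(X^{(i)})^{1/2}\}^2d\bar{\mathbb P}\le4D(\pi),$$
and (2.2) gives $\int\mathrm{Var}_t\sqrt{F_1}\,\nu(dt)\le2n_1D(\pi)$.

The density of $\theta Z_0=T\tilde Z^{-1}$ is $u(t)^2=EF_1(t\tilde Z,U)=E_tF_1$. Any nonnegative random variable $V$ satisfies $E\{V-(EV^2)^{1/2}\}^2\le2\,\mathrm{Var}\,V$. Therefore
$$E\|\tau_ZF_1(\cdot,U)^{1/2}-u\|^2\le4n_1D(\pi).$$
The same holds with $\tilde Z$ in place of $Z$. Put $J(z)=\|\tau_zu-u\|$. Unitarity and the triangle inequality give $EJ(Z_0)^2\le16n_1D(\pi)$.

The function $J$ is symmetric and subadditive. The law of $Z_0$ is symmetric and absolutely continuous, so its convolution square has a density bounded below on some ball $\{|y|<2c_0\}$. Thus $\int_{|y|<2c_0}J^2d\nu\le CD(\pi)$. For $|z|<c_0$, average $J(z)\le J(y)+J(yz)$ over $|y|<c_0$ to get $J(z)\le CD(\pi)^{1/2}$. For general $z$, subdivide a geodesic. ∎

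**Lemma 2.5** *Assume (B4)(ii). For each $\eta\in(0,1)$ there is $\delta>0$ with the following property. If $r$ is large enough and $D(\pi)\le3C_0/r^2$, then for some $\rho\in[\delta r,\eta r]$,*
$$E|\alpha-\beta|^2\le C\eta^2/r^2,$$
*where $C$ does not depend on $\eta$.*

**Proof.** *Step 1: choice of scale.* Take $u$ from Lemma 2.4 and put $W=\tau_{a(s_0)}$. For complex $x$ with $|x|=1$,
$$\sum_{\rho=1,2,4,\dots}\rho^{-2}|x^{2\rho}-1|^4\le16\sum_{\rho=1,2,4,\dots}\min(\rho^{-2},\rho^2|x-1|^4)\le C|x-1|^2.$$
The spectral theorem and Lemma 2.4 give
$$\sum_{\rho=1,2,4,\dots}\rho^{-2}\|(W^{2\rho}-I)^2u\|^2\le C\|Wu-u\|^2\le C/r^2.$$
Among the $\lceil\eta^{-2}\rceil$ largest powers of two not exceeding $\eta r$, there is therefore one with
$$\|(W^{2\rho}-I)^2u\|\le C\eta\rho/r.$$
Fix this $\rho$. It is at least $\delta r$, where $\delta=\eta2^{-\lceil\eta^{-2}\rceil}$.

Write $g=\bar na(s)$, with $\bar n=a(L_1)na(-L_1)$ and $s=L_1-L_2$. For $j=2,4$ we have $\tau_{\bar n}W^{j\rho}=W^{j\rho}\tau_{y_j}$, where $y_j=n^{(j\rho s_0-L_1)}$. By (2.4), applied at scales $\rho$ and $3\rho$, $|y_j|\le1$. Now use the decomposition
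$$u=2W^{2\rho}u-W^{4\rho}u+(W^{2\rho}-I)^2u.$$
Together with Lemma 2.4, it gives, for large $r$,
$$\|\tau_{\bar n}u-u\|\le C/r+C\eta\rho/r\le C\eta\rho/r.\tag{2.16}$$

*Step 2: comparison.* Put $\zeta=\xi(L_1)+\xi(L_2)$, so that $\alpha-\beta=E[\zeta|\vartheta]$. Integrating the $L$-gradient of $h_\rho(L)h_\rho(L-s)$ shows that $E[\zeta|s]=0$.

Let $\tilde n$ be a copy of $\bar n$, conditionally independent of $(L_1,n,L_2)$ given $s$. Put $u_1=\tau_{\bar n^{-1}}u$ and $u_2=\tau_{\tilde n^{-1}}u$. For bounded $b$,
$$E[\zeta^\top b(\theta Z_0g)]=E\int\zeta^\top b(ta(s))\{u_1(t)^2-u_2(t)^2\}\nu(dt),$$
because the term containing $u_2^2$ has mean zero. Factor the difference of squares. The Cauchy-Schwarz inequality, (2.16) and $E|\zeta|^2\le C/\rho^2$ give
$$E[\zeta^\top b(\theta Z_0g)]\le\frac{C\eta}{r}\{E|b(\theta Z_0g)|^2\}^{1/2}.\tag{2.17}$$

We now remove $Z_0$. Note that $\zeta p_\rho=-(\nabla_{L_1}+\nabla_{L_2})p_\rho$. For fixed $z$, the substitution in (2.14) changes $p_\rho$ and $\rho\zeta p_\rho$ by $o(1)$ in $L^1$, and both have bounded $L^1$ norm. Suppose that $|b|\le\Lambda/\rho$ with $\Lambda$ fixed. By dominated convergence, replacing $\theta Z_0g$ by $\vartheta$ changes each of the two expectations in (2.17) by $o(\rho^{-2})$.

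Take $b=(\alpha-\beta)1\{|\alpha-\beta|\le\Lambda/\rho\}$. Then $E[\zeta^\top b(\vartheta)]=E|b(\vartheta)|^2$, so (2.17) yields
$$E|b(\vartheta)|^2\le C\eta^2/r^2+o(\rho^{-2}).$$
The truncation removes at most $C/(\Lambda\rho)^2$ from $E|\alpha-\beta|^2$. Choosing $\Lambda=1/(\delta\eta)$ completes the proof. ∎

**Proof of Theorem 2.1(c).** If $N$ is trivial, (c) follows from (b) and Lemma 2.2. So assume (B4)(ii). By Lemma 2.2 we may also suppose that $\Delta(P)<2C_0/r^2$.

Fix a small $\eta>0$. Choose a finitely supported prior on $P$ with $D(\pi)\le\Delta(P)+\eta/r^2$, and take $\rho$ from Lemma 2.5. Since $|g|\le C\eta r<r$, the density $f$ of $\vartheta$ has compact support in $P^r$. Lemma 2.3 gives $E[\alpha^\top\Sigma\alpha]\le C/r^2$ for large $r$. Applying Lemmas 2.2, 2.5 and 2.3 in turn,
$$2\lambda(P^r)\le\tfrac12E[\beta^\top\Sigma\beta]+o(r^{-2})\le\tfrac12E[\alpha^\top\Sigma\alpha]+\frac{C\eta}{r^2}\le\Delta(P)+\frac{C\eta}{r^2}.$$
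Since $\eta$ is arbitrary, (c) follows. ∎

## 3 Location and scale families

Here $G=\mathbb R^k$, with scale parameters expressed by their logarithms. Condition (B4)(i) holds in these families, so the densities of $X$ and $Y$ may be unrelated. We assume (B2) and (B3). The quantity $\lambda$ is the bottom of the Dirichlet spectrum of $-\nabla^\top\Sigma\nabla$.

**Corollary 3.1** *Under these assumptions, uniformly over convex sets $P$ of finite inradius $\varrho$,*
$$\Delta(P)=\{2+o(1)\}\,\lambda(\mathrm{int}\,P)\qquad\text{as }\varrho\to\infty.$$

**Proof.** Translate $P$ so that it contains the ball of radius $\varrho/2$ about the origin. For $\varrho>4r$, convexity gives
$$(1-4r/\varrho)\,\mathrm{int}\,P\subset P^{-r},\qquad P^r\subset(1+2r/\varrho)\,\mathrm{int}\,P.$$
Apply Theorem 2.1(a) and (b) with $r=r_\varepsilon$, and use $\lambda(t\Omega)=t^{-2}\lambda(\Omega)$. ∎

**Example 3.1 (intervals)** For an interval of length $l\to\infty$, the minimax risk is
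$$R_0-2\pi^2\Sigma/l^2+o(l^{-2}).$$
In particular, the constant 2 in Theorem 2.1 is sharp. For the three examples of KMST, (2.1) gives the following values, where $\psi_1$ is the trigamma function.

| Model | $\Sigma$ |
|---|---|
| Normal location, variances $\sigma_X^2,\sigma_Y^2$ | $\sigma_X^4/(\sigma_X^2+\sigma_Y^2)$ |
| Exponential location, unit scale, sample sizes $n_1,n_2$ | $n_1^{-2}-(n_1+n_2)^{-2}$ |
| Gamma scale, shapes $\alpha_1,\alpha_2$ | $\psi_1(\alpha_1)-\psi_1(\alpha_1+\alpha_2)$ |

**Example 3.2 (a perforated constraint)** Because $r$ is fixed and the error is relative, the theorem also resolves gains caused by small, widely separated exclusions. Let $k=3$ and $\Sigma=vI$. Let $P$ be $\mathbb R^3$ with the balls of radius $a$ about the points of $l\mathbb Z^3$ removed. Then $P^{\pm r}$ has the same form, with radius $a\mp r$.

The bottom of the spectrum of this periodic domain equals the first eigenvalue on the corresponding torus. For the unit three-dimensional torus with a ball of radius $\delta\to0$ removed, that eigenvalue is $(4\pi+o(1))\delta$ (Chavel and Feldman, 1988). Hence
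$$\Delta(P)\sim8\pi va/l^3$$
whenever $a\to\infty$ and $a/l\to0$, however fast $l$ grows.

**Remark 3.1 (finite variance is not enough)** The logarithm in (B3) cannot be dropped. Let $X_0=J+V_1$ and $Y_0=V_2$, where $J,V_1,V_2$ are independent and $V_1,V_2$ are uniform on $(0,1)$. For $j\ge2$, let $J=x_j=2^{j^3}$ with probability $p_j=(jx_j)^{-2}$, and let $J=0$ otherwise. The variance and entropy of $J$ are finite, and so is $R_0$.

On $P_j=[0,x_j/2]$, the event $\{J\ge x_j\}$ is determined by $X$ and also by $Y-X$. Proposition 2.1 gives
$$\Delta(P_j)\ge p_j\log(1/p_j)\ge j/x_j^2.$$
But $\lambda(P_j^{-r})=O(x_j^{-2})$ for fixed $r$, so (a) fails.

## 4 Estimation in location-scale families

### 4.1 Non-minimaxity under bounded constraints

Let $G=\{(\sigma,\mu)\}$, with product $(\sigma,\mu)(\sigma_1,\mu_1)=(\sigma\sigma_1,\mu+\sigma\mu_1)$. Put
$$\mathcal D_m=\{|\mu|<m,\ \sigma>1\},\qquad\mathcal C_m=\{|\mu|\le m\sigma\},$$
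so that $\mathcal D_m\subset\mathcal C_m$. The first constraint in (B) is a left translate of $\mathcal D_m$ with $m=(a_2-a_1)/(2b_0)$. The second is contained in some $\mathcal C_m$. The following theorem therefore proves both conjectures. It needs neither (B3) nor (B4).

**Theorem 4.1** *Let $X=\mu+\sigma X_0\in\mathbb R^{n_1}$ and $Y=\mu+\sigma Y_0\in\mathbb R^{n_2}$, where $n_1,n_2\ge2$ and $X_0,Y_0$ are independent with arbitrary Lebesgue densities. If $R_0<\infty$, then $\hat q^{BI}$ is not minimax on any nonempty subset of $\mathcal C_m$, for any $m<\infty$.*

**Proof.** Use $T(x)=(|x_2-x_1|,x_1)$, without centring. Put $Z=(Z_1,Z_2)=T(X_0)$, $W=(W_1,W_2)=T(Y_0)$ and $\kappa=\mu/\sigma$. Then
$$V=\frac{\kappa+Z_2}{Z_1}\quad\text{and}\quad(S_1,S_2)=\Big(\frac{W_1}{Z_1},\frac{W_2-Z_2}{Z_1}\Big)$$
are functions of $T$ and of $S$, respectively. They satisfy
$$(S_2+V)/S_1=(W_2+\kappa)/W_1.\tag{4.1}$$

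Suppose that $\Delta(\mathcal C_m)=0$. By Proposition 2.1, there is a sequence of priors along which $I(V;S|U)\to0$. Pass to a subsequence along which the laws of $\kappa$ converge weakly on $[-m,m]$.

Translation is continuous in $L^1(\bar{\mathbb P})$, so the law of $((1,\kappa)Z,U,S)$ depends continuously on $\kappa$ in total variation. Hence the laws of $(V,U,S)$ converge in total variation. By Pinsker's inequality, $V$ and $S$ are independent given $U$ under the limiting law of $\kappa$.

Let $\kappa^*$ be the largest point in the support of this law. Let $v^*(U)\le\infty$ be the conditional essential supremum of $V$. Since $W$ is independent of $(\kappa,Z,U)$, conditioning (4.1) on $(V,U)=(v,u)$ gives
$$\Pr\{(S_2+v)/S_1>x\mid U=u\}\le\Pr\{(W_2+\kappa^*)/W_1>x\}$$
for almost every $(v,u)$. The left side is nondecreasing and left continuous in $v$, so the inequality also holds at $v=v^*(u)$. Thus $(S_2+v^*)/S_1$ is stochastically no larger than $(W_2+\kappa^*)/W_1$.

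On the other hand, $\kappa$ is independent of $(Z,U)$, so $v^*\ge(\kappa^*+Z_2)/Z_1$ almost surely. Equality has probability zero, because $Z$ has a density given $U$. Therefore, almost surely,
$$\frac{S_2+v^*}{S_1}=\frac{W_2+Z_1v^*-Z_2}{W_1}>\frac{W_2+\kappa^*}{W_1}.$$
This contradicts the stochastic ordering. ∎

### 4.2 The minimax risk in the bounded case

**Theorem 4.2** *Let $X$ and $Y$ be independent random samples, of sizes $n_1\ge2$ and $n_2\ge1$, from $\sigma^{-1}f((x-\mu)/\sigma)$. Assume that $f$ is bounded and $\int\log^3(1+|x|)f(x)dx<\infty$. Let $\Sigma>0$ be given by (2.1), with $\chi(\theta)=\log\sigma$. Then, as $m\to\infty$, uniformly over $\mathcal D_m\subset P\subset\mathcal C_m$,*
$$\inf_{\hat q}\sup_{\theta\in P}R_{KL}(\theta,\hat q)=R_0-\frac{2\pi^2\Sigma+o(1)}{(\log m)^2}.$$

**Proof.** Here $d$ is the hyperbolic distance, $\nu=d\mu\,d\sigma/\sigma$, and
$$\mathcal E(u)=\int\sigma^2(\Sigma u_\sigma^2+u_\mu^2)\,d\nu.$$
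With $T$ as in Theorem 4.1, $|Z|\le|\log Z_1|+2\log(1+|Z_2|)+1$. The assumptions on $f$ therefore give (B3). They also give finite risk to the equivariant product of Cauchy densities with location $X_1$ and scale $|X_2-X_1|$. Hence $R_0<\infty$, and Theorem 2.1 applies. By monotonicity, it suffices to bound $\Delta(\mathcal D_m)$ from above and $\Delta(\mathcal C_m)$ from below. We will use that $|(\sigma_1,\mu_1)|<r$ implies $|\log\sigma_1|<r$ and $|\mu_1|<e^r$.

*Upper bound.* Put $\Lambda=(\log m)^2$ and $l=\log(m/\Lambda^2)$. For fixed $r$ and large $m$, the set $\mathcal D_m^{-r}$ contains the box $\{|\mu|\le m/2,\ \Lambda\le\sigma\le m/\Lambda\}$. On this box take
$$u=\cos(\pi\mu/m)\sin\{\pi\log(\sigma/\Lambda)/l\}.$$
It gives $\lambda(\mathcal D_m^{-r})\le\pi^2\Sigma/l^2+\pi^2/\Lambda^2$. By Theorem 2.1(a),
$$\limsup_{m\to\infty}(\log m)^2\Delta(\mathcal D_m)\le2\pi^2\Sigma.$$

*Lower bound.* Fix $\delta\in(0,1)$ and put $r=\delta\log m$. Then $\mathcal C_m^r\subset\{|\mu|\le2m^{1+\delta}\sigma\}$. Introduce coordinates by
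$$\sigma=e^x/\cosh y,\qquad\sqrt\Sigma\,\mu=e^x\tanh y.$$
The set $\mathcal C_m^r$ lies in $\{|y|<R\}$, with $R=(1+\delta)\log m+C$. Up to a common constant factor,
$$\|u\|^2=\int u^2e^xdx\,dy,\qquad\mathcal E(u)=\Sigma\int\Big(u_y^2+\frac{u_x^2}{\cosh^2y}\Big)e^xdx\,dy.$$
Integration by parts and the Cauchy-Schwarz inequality give $\int u_x^2e^xdx\ge\frac14\int u^2e^xdx$. It therefore suffices to bound from below
$$\int_0^R\Big(w'^2+\frac{w^2}{4\cosh^2y}\Big)dy\quad\text{subject to }w(R)=0,\tag{4.2}$$
the interval $[-R,0]$ being treated in the same way.

The part of (4.2) over $[0,1]$ is at least $c\{w(1)^2+\int_0^1w^2\}$. The term $cw(1)^2$ is the energy of a linear function rising from zero to $w(1)$ over an interval of length $1/c$. Join this function to $w|_{[1,R]}$ and apply Wirtinger's inequality. This shows that (4.2) is at least
$$\min\{c,\ \pi^2/(R+1/c)^2\}\int_0^Rw^2.$$
Hence $\lambda(\mathcal C_m^r)\ge\pi^2\Sigma/(R+1/c)^2$ for large $m$. By Theorem 2.1(c),
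$$\liminf_{m\to\infty}(\log m)^2\Delta(\mathcal C_m)\ge2\pi^2\Sigma/(1+\delta)^2.$$
Finally, let $\delta\to0$. ∎

**Example 4.1 (normal samples)** Given $n$ observations, the posterior law of $\sigma^{-2}$ under $\nu$ is a scaled $\chi^2_{n-1}$ law. The gains under $\mathcal D_m$ and $\mathcal C_m$ are therefore both asymptotic to
$$\frac{\pi^2}{2(\log m)^2}\Big\{\psi_1\Big(\frac{n_1-1}2\Big)-\psi_1\Big(\frac{n_1+n_2-1}2\Big)\Big\}.$$
With known variance, the bound $|\mu|<m$ gives a gain of order only $m^{-2}$, by Example 3.1.

### 4.3 Multidimensional case

For open $\Omega\subset\mathbb R^k$, let $\lambda_\Sigma(\Omega)$ be the bottom of the Dirichlet spectrum of $-\nabla^\top\Sigma\nabla$.

**Corollary 4.1** *Assume (B1)–(B4), and let $\Omega\subset\mathbb R^k$ be nonempty, open and convex. Then*
$$t^2\Delta(\{\theta:\chi(\theta)\in t\Omega\})\to2\lambda_\Sigma(\Omega)\qquad\text{as }t\to\infty.$$

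**Proof.** For open $O\subset\mathbb R^k$ we have $(\chi^{-1}O)^{\pm r}=\chi^{-1}(O^{\pm r})$. Fubini's theorem gives $\lambda(\chi^{-1}O)\ge\lambda_\Sigma(O)$. The reverse inequality follows from (2.4), using the functions $u(na(s))=u_0(s)\,\omega(n^{(\rho s_0)})^{1/2}$ with $\rho\to\infty$.

Apply Theorem 2.1(a) and (c) with $r=\delta t$. Let $t\to\infty$ and then $\delta\to0$, using convexity as in Corollary 3.1. ∎

For instance, this covers samples from $p$ location-scale populations with free locations and $\sigma_1<\dots<\sigma_p<m\sigma_1$, on taking $t=\log m$.

## 5 Concluding remarks

Under (B1)–(B4), the gain from an arbitrary constraint is governed by twice a Dirichlet eigenvalue. For commutative groups the comparison has a small relative error, after a change of the constraint by a bounded distance. For non-commutative groups the lower bound is weaker. Its error is additive, and its proof uses the common populations of $X$ and $Y$ through Lemma 2.4. We do not know whether either limitation can be removed. The proofs produce nearly least favourable priors, but they obtain estimators only through Proposition 2.1. Explicit predictive densities attaining the risk in Theorem 4.2 remain to be found.
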